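# Gaussian Moment Matching in Diffusion Models: An Exact Validity Condition and a Sharp Error Floor on Fractal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model can be conditioned on a user-defined event by replacing the law of the clean sample, given the noisy one, with a Gaussian. Finzi et al. (2023) showed that the moment-matched Gaussian becomes exact at vanishing noise when the data have a smooth density and the constraint is analytic. We replace smoothness by a necessary and sufficient condition. For an arbitrary data distribution, at almost every data point, the approximation becomes exact if and only if the distribution is flat there, meaning that its blow-ups are uniform measures on planes of a fixed dimension. At flat points the conditional score converges as well. At almost every other point, asymptotic normality fails even for one generic scalar constraint, under every centering and scaling. We also quantify the failure. If the local dimension is at distance $\delta$ from the integers, every Gaussian approximation has normalized error at least a constant times $\sqrt\delta$ at arbitrarily small noise levels. The exponent $1/2$ is optimal.

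## 1 Introduction

Rare events of a physical system can be sampled from a trained diffusion model by adding a guidance term to its score. This term depends on the law of the clean sample $x_0$ given the noisy sample $x_t$, which is seldom available. Finzi et al. (2023) replace that law by the Gaussian with the same mean $\hat x_0$ and covariance $\hat\Sigma$. Their main theorem states that, for a smooth density and an analytic constraint $C$, conditionally on $x_t$,

$$(\nabla C^\top\hat\Sigma\,\nabla C)^{-1/2}\big(C(x_0)-C(\hat x_0)\big)\to_d\mathcal N(0,I)\tag{1}$$

as the noise vanishes.

Data from dynamical systems rarely have a density. A trajectory is determined by its initial state, so it lies on a low-dimensional set, and the long-run statistics of a dissipative chaotic system are often fractal.

This raises two questions. First, *for which data distributions does the Gaussian approximation become exact?* Second, *when it does not, how large an error must remain?*

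The answer to the first is flatness. The limit (1) holds at every flat point for all $C^1$ constraints transversal to the data, and the guidance term is then asymptotically correct for $C^2$ constraints (Theorem 1). Conversely, with no assumption on the distribution, flatness is necessary almost everywhere (Theorem 2).

The answer to the second is an inequality with a constant that does not depend on the distribution: the distance from the local dimension to the integers is at most a constant times the *square* of the limiting error (Theorem 3). Riesz products attain this order. Theorem 1 follows from a short blow-up argument, and Theorems 2 and 3 are our main results.

## 2 Related Work

**Gaussian approximations for conditioning.** Chung et al. (2023) use a point mass at $\hat x_0$, and Song et al. (2023) use an isotropic Gaussian. Finzi et al. (2023) and Boys et al. (2023) use the full covariance. Boys et al. bound the sampling error for bounded perturbations of a Gaussian prior. Our lower bounds apply to all these choices.

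**Asymptotic normality of posteriors.** For a positive continuous density, (1) is a case of the Bernstein–von Mises theorem. Freedman and Pitman (1990) found a singular prior with asymptotically normal posterior. The closest result to ours is that of Hartigan (1996): the posterior is asymptotically $\mathcal N(x_t,\sigma^2)$ exactly for locally uniform, tail-bounded priors. The full-dimensional case of Theorem 1(a) is in essence his sufficient condition. In his problem the mean and variance are prescribed. In (1) they are not: the covariance may degenerate, and the mean may lie arbitrarily many noise widths from $x_t$. Handling this is the main difficulty in Theorem 2. For lower-dimensional data, Brosse and Dalalyan (2026) expand the score and its Jacobian near smooth manifolds with corners.

**Flatness and dimension.** We use the tangent measures of Preiss (1987). Azzam, Tolsa and Toro (2018) and Dąbrowski (2019) characterize rectifiability through transport distances to flat measures of a prescribed dimension. Mattila and Vuorinen (1990) showed that a set within relative distance $\varepsilon$ of $k$-planes at all locations and scales has dimension at most $k+O(\varepsilon^2)$. Theorem 3 has the same quadratic form, but it is two-sided, concerns measures, and assumes no closeness to planes. Wu and Verdú (2011) relate the denoising error to the information dimension. Lemma 7 below is an almost sure relation of that kind.

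## 3 Diffusion Models for Singular Data

**Background.** Let $x_0\sim\mu$, where $\mu$ is any Borel probability measure on $\mathbb R^d$, and let $p(x_t|x_0)=\mathcal N(s_tx_0,\sigma_t^2I)$. Dividing by $s_t$, we assume $s_t=1$ and write $\sigma=\sigma_t$.

Fix $z\in\mathbb R^d$. We condition on $x_t=x+\sigma z$ and let $\sigma\to0$. The choice $z=0$ holds $x_t$ fixed, and other choices correspond to noising $x$ with a given noise vector. Put $\phi(u)=e^{-|u-z|^2/2}$ and $\mu_{x,\sigma}(A)=\mu(x+\sigma A)$. The conditional law of $U=(x_0-x)/\sigma$ is

$$\nu_{x,\sigma}=\frac{\phi\,\mu_{x,\sigma}}{\int\phi\,d\mu_{x,\sigma}}.$$

It has mean $a_\sigma=(\hat x_0-x)/\sigma$ and covariance $Q_\sigma=\hat\Sigma/\sigma^2$.

**Local geometry.** The *blow-ups* at $x\in\operatorname{supp}\mu$ are the measures $\mu_{x,\sigma}/\mu(B(x,\sigma))$. We call $x$ *$k$-flat* if every sequence $\sigma_n\to0$ has a subsequence along which the blow-ups converge vaguely to a multiple of the Hausdorff measure $\mathcal H^k|_V$ on a $k$-dimensional linear subspace $V$. These subspaces are the *tangent planes* at $x$, and they need not be unique. A point is *flat* if it is $k$-flat for some $k\in\{0,\dots,d\}$.

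The local dimensions $\underline{\dim}(x)$ and $\overline{\dim}(x)$ are the lower and upper limits of $\log\mu(B(x,r))/\log r$ as $r\to0$.

**Application to dynamical systems.** A point where $\mu$ has a positive continuous density is $d$-flat. If $\mu$ has an integrable density on a countable union of $k$-dimensional $C^1$ manifolds, then almost every point is $k$-flat (Mattila, 1995). This covers discretized trajectories of a smooth ODE with a Gaussian initial state and a finite burn-in. It does not cover an equilibrium distribution of non-integer dimension.

## 4 A Posteriori Conditioning

### 4.1 Moment Matching and Constraints

For a Borel map $C:\mathbb R^d\to\mathbb R^m$, the gradient $\nabla C$ is a $d\times m$ matrix, evaluated at $\hat x_0$ unless stated otherwise. We regard (1) as failing if its normalizing matrix is singular for arbitrarily small $\sigma$. For $m=1$ and an event $E=\{C(x_0)>y\}$, Finzi et al. approximate $p(E|x_t)$ by

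$$\hat p(E|x_t)=\Phi\left(\frac{C(\hat x_0)-y}{\sqrt{\nabla C^\top\hat\Sigma\,\nabla C}}\right),$$

where $\Phi$ is the standard normal distribution function. Their guidance term is $\nabla_{x_t}\log\hat p(E|x_t)$.

### 4.2 Measuring the Error

Let $W_p$ be the Wasserstein distance, and let $c_\#\nu$ be the law of $c\cdot U$ when $U\sim\nu$. The sliced distance $\mathrm{SW}(\nu,\nu')$ is the average of $W_1(c_\#\nu,c_\#\nu')$ over unit vectors $c$. Let $\mathcal G$ be the set of all Gaussian laws, including degenerate ones. Define

$$\Delta(x,\sigma)=\mathrm{SW}\big(\nu_{x,\sigma},\mathcal N(a_\sigma,Q_\sigma)\big),\qquad \Delta_{\min}(x,\sigma)=\mathrm{SW}(\nu_{x,\sigma},\mathcal G).$$

Thus $\Delta$ is the error of moment matching for a random scalar linear constraint, in units of $\sigma$, and $\Delta_{\min}\le\Delta$ is the error of the best Gaussian. Since $\mathrm{SW}\le W_1$, our lower bounds also hold for Wasserstein errors of the full posterior.

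## 5 Results

### 5.1 Convergence of the Gaussian Approximation

**Theorem 1.** *Let $x$ be a flat point of $\mu$. Let $C$ be $C^1$ near $x$, and suppose that $\nabla C(x)^\top$ maps every tangent plane at $x$ onto $\mathbb R^m$.*

*(a) The limit (1) holds.*

*(b) Suppose also that $m=1$, that $C$ is $C^2$ near $x$, and that $y=C(x)+O(\sigma)$. Then*

$$\frac{|\nabla_{x_t}\log\hat p(E|x_t)-\nabla_{x_t}\log p(E|x_t)|}{|\nabla_{x_t}\log p(E|x_t)|}\to0.$$

**Proof:** See Appendix B.

Part (a) contains the theorem of Finzi et al., whose proof takes the density to be positive and $\nabla C$ to have full rank. Some transversality is needed: for data on a circle centered at the origin, $|x_0|^2$ is deterministic.

### 5.2 Necessity of Flatness

**Theorem 2.** *For every $\mu$, the following hold at $\mu$-almost every $x$.*

*(a) The conditions $\Delta(x,\sigma)\to0$, $\Delta_{\min}(x,\sigma)\to0$, and "$x$ is flat" are equivalent.*

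*(b) The limit (1) holds for every $C^1$ constraint with $\nabla C(x)$ of rank $m$ if and only if it holds for the identity map, and if and only if $x$ is $d$-flat.*

*(c) If $x$ is not flat, there is a nonzero homogeneous polynomial $q_x$ with the following property. If a scalar $C$ is differentiable at $x$ and $q_x(\nabla C(x))\ne0$, then no centering and scaling of $C(x_0)$ converges in distribution to $\mathcal N(0,1)$.*

**Proof:** See Appendices C and D.

The null set cannot be removed. Take the density proportional to $e^{-1/u}$ on $(0,1)$, with $x=z=0$. After substituting $u=\sigma^{2/3}v$, Laplace's method shows that the posterior is asymptotically $\mathcal N(\sigma^{2/3},\sigma^2/3)$. Yet $0$ is not flat, because $\mu(B(0,2\sigma))/\mu(B(0,\sigma))\to\infty$. The proof must therefore compare posteriors at different points.

The exceptional directions in (c) are also needed. For the product of a uniform measure and a Cantor measure, (1) holds for the first coordinate.

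### 5.3 A Sharp Error Floor

**Theorem 3.** *There is a constant $K=K(d,z)$ such that, for every $\mu$ and $\mu$-almost every $x$, some integer $k\in\{0,\dots,d\}$ satisfies*

$$\max\big\{|\underline{\dim}(x)-k|,\ |\overline{\dim}(x)-k|\big\}\le K\,\limsup_{\sigma\to0}\Delta_{\min}(x,\sigma)^2.\tag{2}$$

*The exponent $2$ is optimal in every dimension. For each sufficiently small $\alpha>0$ there is a measure for which, almost everywhere, $\limsup_{\sigma\to0}\Delta\le K\alpha$ and both local dimensions equal $1-\alpha^2/(4\log4)+O(\alpha^3)$.*

**Proof:** See Appendices E and F.

In particular, if the local dimension equals $D$ almost everywhere, then every Gaussian approximation has upper limiting error at least $\sqrt{\operatorname{dist}(D,\mathbb Z)/K}$ almost everywhere. This holds even when the score and its Jacobian are known exactly.

## 6 Conclusion

The low-noise validity of moment matching is decided by the local geometry of the data. It needs no density, smoothness or unique tangent plane, but it does need flatness. On data of non-integer dimension, no choice of mean and covariance removes the error, and the smallest possible limiting error has the order of the square root of the dimension gap.

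## A Preliminaries

The constants $K$ and $c_0$ are positive, depend only on $d$ and $z$, and may change between lines. Constants $K_x$ may also depend on $\mu$ and $x$. The map $(x,\sigma)\mapsto\nu_{x,\sigma}$ is $W_2$-continuous, so the sets defined below are Borel.

We use two consequences of Besicovitch's differentiation theorem (Mattila, 1995, Chapter 2). Almost every point of a Borel set is a $\mu$-density point of it. Also, $\liminf_{r\to0}r^{-d}\mu(B(x,r))>0$ almost everywhere, so the local dimensions lie in $[0,d]$ almost everywhere.

Write $\|\nu\|=(\int|u|^2d\nu)^{1/2}$, and call a sequence *bounded* if $\sup_n\|\nu_n\|<\infty$. A bounded sequence has weakly convergent subsequences, and along these it converges in $W_1$ and $\mathrm{SW}$. The distance $W_2$ is weakly lower semicontinuous. The set $\mathcal G_k$ of Gaussians whose covariance has rank at most $k$ is weakly closed.

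Let $g=\mathcal N(a,Q)$ have rank $k$ and support $L$. Let $P$ be the orthogonal projection onto the range of $Q$, and put $P^\perp=I-P$. Then

$$g\propto e^{\ell\cdot u+u^\top Hu/2}\,\phi(u)\,\mathcal H^k|_L,\qquad \ell=Q^+a-Pz,\quad H=P-Q^+,$$

where $Q^+$ is the pseudoinverse. Define the *offset* $h(g)=\operatorname{dist}(0,L)$ and the *tilt* $\tau(g)=\max(|\ell|,\|H\|)$.

Among Gaussians of rank $k$, both functions are continuous, and $\{h=\beta,\ \tau\le s\}$ is $W_2$-compact for $s\le1/2$. As $s\to0$, the sets $\{h=0,\ \tau\le s\}$ decrease to

$$\mathcal F_k=\{\mathcal N(Pz,P):P\text{ an orthogonal projection of rank }k\}.$$

For $w\in\mathbb R^d$ and $\lambda>1$, put $\psi_{w,\lambda}(u)=\phi(\lambda(u-w))/\phi(u)$. Define $T_{w,\lambda}\nu$ by weighting $\nu$ with $\psi_{w,\lambda}$, normalizing, and pushing forward under $u\mapsto\lambda(u-w)$.

**Lemma 1.**

1. *$\nu_{y+rw,\,r/\lambda}=T_{w,\lambda}\nu_{y,r}$.*
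2. *If $\nu_n\to\nu$ weakly, $w_n\to w$ and $\lambda_n\to\lambda>1$, then $T_{w_n,\lambda_n}\nu_n\to T_{w,\lambda}\nu$ in $W_2$.*
3. *If $g$ is Gaussian with support $L$, then $T_{w,\lambda}g$ is Gaussian of the same rank, with offset $\lambda\operatorname{dist}(w,L)$ and tilt at most $(1+|w|)\tau(g)/\lambda$.*
4. *If $0<b<b'$, then $\sup_{|u|\ge b'}(1+|u|^2)\psi_{0,\lambda}(u)=o\big(\inf_{|u|\le b}\psi_{0,\lambda}(u)\big)$ as $\lambda\to\infty$. Hence $\sigma\|\nu_{x,\sigma}\|\to0$ for every $x\in\operatorname{supp}\mu$.*

*Proof.* Part 1 follows from the definitions. Part 2 holds because $\psi_{w,\lambda}$ is a positive Gaussian function depending continuously on its parameters. In part 3, the new support is $\lambda(L-w)$, and $(\ell,H)$ becomes $((\ell+Hw)/\lambda,\,H/\lambda^2)$. Part 4 follows from

$$\psi_{0,\lambda}(u)\propto\exp\Big(-\tfrac{\lambda^2-1}{2}\big|u-\tfrac{z}{\lambda+1}\big|^2\Big)$$

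and the fact that $\nu_{x,1}$ charges every ball about $0$. ∎

The second part of the next lemma is the classical Marcinkiewicz integral argument (Stein, 1970, Chapter I), written for a general measure.

**Lemma 2.**

1. *For $R\ge1$, we have $\int_{B(u,Rr)}\mu(B(x,r))^{-1}d\mu(x)\le KR^d$.*
2. *Let $A$ be compact. For almost every $x\in A$ and every $R\ge1$,*
$$M_R(x,r):=\frac{1}{r\,\mu(B(x,r))}\int_{B(x,Rr)}\operatorname{dist}(u,A)\,d\mu(u)\to0\quad\text{as }r\to0.$$
3. *For almost every $x$, $\liminf_{\sigma\to0}\|\nu_{x,\sigma}\|\le|z|+\sqrt d$.*

*Proof.* For part 1, partition the ball into at most $KR^d$ sets of diameter less than $r$. Each contributes at most $1$.

For part 2, it suffices to treat integer $R$. Tonelli's theorem and part 1 give

$$\int_A\int_0^\infty M_R\,\frac{dr}{r}\,d\mu\le KR^d\int_{A^c}\int_{\operatorname{dist}(u,A)/R}^\infty\frac{\operatorname{dist}(u,A)}{r^2}\,dr\,d\mu(u)<\infty.$$

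The claim follows because $M_R(x,r)\le M_{2R}(x,r')$ for all $r'\in[r/2,r]$.

For part 3, let $Z(\sigma)=\int\phi\,d\mu_{x,\sigma}\ge c_0\,\mu(B(x,\sigma))$. Then

$$\frac{d\log Z}{d\log\sigma}=\int u\cdot(u-z)\,d\nu_{x,\sigma}\ge\|\nu_{x,\sigma}\|\big(\|\nu_{x,\sigma}\|-|z|\big).$$

If the claim fails at $x$, this gives $Z(\sigma)=o(\sigma^d)$, which happens only on a null set. ∎

**Lemma 3.** *If $\nu_{x,\sigma}(B(0,1))\ge c_0$ for all small $\sigma$, there is $N=N(c_0,z)$ such that*

$$\mu(B(x,R\sigma))\le K_xR^N\mu(B(x,\sigma))\qquad(R\ge1,\ \sigma\le1).\tag{3}$$

*A point $x$ is $k$-flat if and only if $W_2(\nu_{x,\sigma},\mathcal F_k)\to0$. In that case every sequence $\sigma_n\to0$ has a subsequence along which $\nu_{x,\sigma_n}\to\mathcal N(Pz,P)$ with all moments, where $P$ projects onto a tangent plane.*

*Proof.* Since $\phi$ is bounded above and below on $B(0,2)$, the hypothesis gives $\mu(B(x,2\sigma))\le2^N\mu(B(x,\sigma))$ for small $\sigma$. Iterating, and using $\mu(\mathbb R^d)=1$ at large radii, gives (3).

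Under (3), the blow-ups are vaguely precompact, and vague convergence extends to continuous test functions with Gaussian decay. At a $k$-flat point the doubling ratio tends to $2^k$, so (3) holds with $N=k+1$. The stated convergence follows because $\phi\,\mathcal H^k|_V\propto\mathcal N(Pz,P)$.

Conversely, if $\nu_{x,\sigma_n}\to\mathcal N(Pz,P)$, then $\nu_{x,\sigma_n}/\phi$ converges vaguely to a positive multiple of $\mathcal H^k|_V$. The limit does not charge the unit sphere, so we may normalize by the mass of the unit ball. ∎

## B Proof of Theorem 1

By Lemma 3, it suffices to work along a sequence on which $\nu_{x,\sigma}\to\mathcal N(Pz,P)$ with all moments. Put $c=\nabla C(x)$. Then

$$\frac{C(x_0)-C(\hat x_0)}{\sigma}=c^\top(U-a_\sigma)+o_{\mathbb P}(1)\to_d\mathcal N(0,c^\top Pc).$$

Also $\nabla C^\top Q_\sigma\nabla C\to c^\top Pc$, which is invertible by hypothesis. This proves (a).

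For (b), pass to a further subsequence with $(y-C(x))/\sigma\to\theta$, and put $\xi=(c\cdot Pz-\theta)/|Pc|$. Differentiating the posterior gives $\sigma\nabla_{x_t}\mathbb E[f(x_0)|x_t]=\operatorname{Cov}(f(x_0),U\,|\,x_t)$. The limit law does not charge the hyperplane $c\cdot u=\theta$, so

$$\sigma\nabla_{x_t}\log p(E|x_t)=\mathbb E[U|E,x_t]-a_\sigma\to\frac{\Phi'(\xi)}{\Phi(\xi)}\,\frac{Pc}{|Pc|}\ne0.$$

The same differentiation rule shows that $\sigma\nabla_{x_t}a_\sigma=Q_\sigma\to P$. It also shows that $\sigma\nabla_{x_t}Q_\sigma$ is the third central moment tensor of $U$, which tends to $0$. Finally, $\sigma\nabla_{x_t}[\nabla C(\hat x_0)]=O(\sigma)$.

Hence the argument $\Xi$ of $\Phi$ in $\hat p(E|x_t)$ satisfies $\Xi\to\xi$ and $\sigma\nabla_{x_t}\Xi\to Pc/|Pc|$. So $\sigma\nabla_{x_t}\log\hat p(E|x_t)$ has the same nonzero limit. ∎

## C Nearly Gaussian Posteriors Are Nearly Flat

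We work with the relative error

$$\omega(x,\sigma)=\frac{\Delta_{\min}(x,\sigma)}{1+\|\nu_{x,\sigma}\|}.$$

The obstacle is a posterior close to a Gaussian whose support misses $x$. As the noise decreases, such a posterior must travel to $x$. The next lemma shows that, if it stays nearly Gaussian, it passes through places that carry much more mass than a ball about $x$. When a sequence of measures $\mu_n$ is given, objects with index $n$ refer to $\mu_n$.

**Lemma 4.** *Let $y_n\in\operatorname{supp}\mu_n$ and $\sup_{r\le r_n}\omega(y_n,r)\to0$. Suppose $\nu_{y_n,r_n}$ converges weakly to a Gaussian with support $L$ and offset $h>0$. Let $0<\rho<h/2$. Then there is $w$ with $|w|\le2h$ and $\operatorname{dist}(w,L)=\rho$ such that, along a subsequence,*

$$\frac{\mu_n(B(y_n+r_nw,\theta r_n))}{\mu_n(B(y_n,hr_n/4))}\to\infty\quad\text{for every }\theta>0.$$

*Proof.* Write $\nu_n=\nu_{y_n,r_n}$, and let $\pi_{n,\lambda}$ be the probability measure proportional to $\psi_{0,\lambda}\nu_n$. It is $\nu_{y_n,r_n/\lambda}$ contracted by the factor $\lambda$.

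Its mean is continuous in $\lambda\ge2$ and tends to $0$ as $\lambda\to\infty$, by Lemma 1.4. By Lemma 1.2, the distance from this mean to $L$ tends to $0$ as $n\to\infty$, uniformly for $\lambda$ in compact subsets of $[2,\infty)$. So for large $n$ there is $\lambda_n$ such that the mean of $\pi_n=\pi_{n,\lambda_n}$ is at distance exactly $\rho$ from $L$, and $\lambda_n\to\infty$.

Since $\liminf\nu_n(B(0,3h/2))>0$, Lemma 1.4 gives $\int_{|u|\ge2h}(1+|u|^2)\,d\pi_n\to0$. Thus $(\pi_n)$ is bounded, and

$$\mathrm{SW}(\pi_n,\mathcal G)=\omega(y_n,r_n/\lambda_n)\,(\lambda_n^{-1}+\|\pi_n\|)\to0.$$

A subsequence therefore converges to a Gaussian supported in $\overline B(0,2h)$, which must be a point mass $\delta_w$. The means converge, so $\operatorname{dist}(w,L)=\rho$ and $|w|\ge h-\rho>h/2$.

It suffices to consider $\theta<h/8$. Then $B(w,\theta)\subset\{|u|\ge3h/8\}$ and $\pi_n(B(w,\theta))\to1$. Lemma 1.4 with $b=h/4$ and $b'=3h/8$ gives $\nu_n(B(w,\theta))/\nu_n(B(0,h/4))\to\infty$. The claim follows because $\phi$ is bounded above and below on $B(0,3h)$. ∎

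**Proposition 1.** *For every $\eta>0$ there is $\varepsilon=\varepsilon(d,z,\eta)>0$ with the following property. For every $\mu$ and almost every $x$ with $\limsup_{\sigma\to0}\omega(x,\sigma)<\varepsilon$, there is $k$ such that*

$$\limsup_{\sigma\to0}W_2(\nu_{x,\sigma},\mathcal F_k)\le\eta.$$

*Proof.* Suppose not. Then for each $n$ there are a measure $\mu_n$ and a set of positive $\mu_n$-measure on which $\limsup\omega<1/n$ and the conclusion fails for every $k$.

*Step 1: choosing the rank.* Define

$$\omega_j(y,r)=\frac{\mathrm{SW}(\nu_{y,r},\mathcal G_j)}{(1+\|\nu_{y,r}\|)^2},\qquad b_j(y)=\limsup_{r\to0}\omega_j(y,r).$$

Since $\delta_0\in\mathcal G_j$, we have $\omega_j\le(1+\|\nu_{y,r}\|)^{-1}$.

By countable decomposition and inner regularity, the exceptional set contains a compact $A_n\subset\operatorname{supp}\mu_n$ of positive measure on which each $b_j$ varies by at most $1/n$, and such that, for some $s_n>0$,

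$$\omega(y,r)\le1/n,\qquad\omega_j(y,r)\le b_j(y)+1/n\qquad(y\in A_n,\ r\le s_n,\ 0\le j\le d).$$

Choose $\bar y_n\in A_n$ at which parts 2 and 3 of Lemma 2 hold. Decrease $s_n$ so that

$$\int_{B(\bar y_n,nr)}\operatorname{dist}(u,A_n)\,d\mu_n(u)\le r\,\mu_n(B(\bar y_n,r/n))\qquad(r\le s_n).\tag{4}$$

Pass to a subsequence on which every $b_j(\bar y_n)$ converges. Let $k$ be the least index for which the limit is $0$. It exists because $\omega_d\le\omega$. The choice of $A_n$ gives:

**(P1)** If $y_n\in A_n$, $r_n\le s_n$ and $(\nu_{y_n,r_n})$ is bounded, then its weak limit points lie in $\mathcal G_k$.

If $k\ge1$, choose $r_n\le s_n$ with $\omega_{k-1}(\bar y_n,r_n)$ bounded away from $0$. Then $(\nu_{\bar y_n,r_n})$ is bounded and has no limit point in $\mathcal G_{k-1}$. If $k=0$, Lemma 2.3 supplies a bounded sequence. Passing to a subsequence, halving the radii and using Lemma 1, we obtain:

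**(P2)** There are $\sigma_n\le s_n$ such that $\nu_{\bar y_n,\sigma_n}\to g_0$ in $W_2$, where $g_0$ is Gaussian of rank $k$.

*Step 2: limits of rank $k$ have no offset.* We prove:

**(P3)** If $t_n\le s_n$ and, along a subsequence, $\nu_{\bar y_n,t_n}$ converges in $W_2$ to a Gaussian $g_*$ of rank $k$, then $h(g_*)=0$.

Suppose that $\beta=h(g_*)>0$. Let $\mathcal K$ consist of $g_*$ and all Gaussians of rank $k$ with $h=\beta$ and $\tau\le1/2$. By compactness, there is $\delta>0$ such that every member of $\mathcal G_k$ at $W_2$-distance at most $\delta$ from $\mathcal K$ has rank $k$ and offset in $(\beta/2,2\beta)$.

Call a pair $(y,r)$ with $r>0$ *admissible* if

$$y\in A_n,\qquad|y-\bar y_n|+10\beta r\le10\beta t_n,\qquad W_2(\nu_{y,r},\mathcal K)<\delta.$$

Give it the value $V_n(y,r)=r\,\mu_n(B(y,\beta r/8))\in(0,t_n]$. The pair $(\bar y_n,t_n)$ is admissible for large $n$. Choose an admissible $(y_n,r_n)$ whose value is at least half the supremum.

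By (P1) and the choice of $\delta$, a subsequence of $\nu_{y_n,r_n}$ converges weakly to a Gaussian $g$ of rank $k$ with offset in $(\beta/2,2\beta)$. Fix $\lambda\ge4$ with $(1+4\beta)\tau(g)\le\lambda/2$, and apply Lemma 4 with $\rho=\beta/\lambda$. We obtain $w$ with $|w|<4\beta$, and $T_{w,\lambda}g\in\mathcal K$ by Lemma 1.3. With $p_n=y_n+r_nw$, we also obtain

$$\frac{r_n\,\mu_n(B(p_n,\theta r_n))}{V_n(y_n,r_n)}\to\infty\quad\text{for every }\theta>0.\tag{5}$$

Along a further subsequence, one of two cases occurs.

In the first case, $\operatorname{dist}(p_n,A_n)/r_n\to0$. Choose $y_n'=y_n+r_nw_n\in A_n$ with $w_n\to w$. By Lemma 1, $\nu_{y_n',r_n/\lambda}\to T_{w,\lambda}g$ in $W_2$. Also $|y_n'-y_n|+10\beta r_n/\lambda\le10\beta r_n$ for large $n$. So $(y_n',r_n/\lambda)$ is admissible. The ball defining its value eventually contains $B(p_n,\beta r_n/(16\lambda))$. By (5), its value eventually exceeds $2V_n(y_n,r_n)$, a contradiction.

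In the second case, $\operatorname{dist}(p_n,A_n)\ge2\theta r_n$ for some fixed $\theta\in(0,\beta)$. Since $B(p_n,\theta r_n)\subset B(\bar y_n,10\beta t_n)$, inequality (4) gives, for large $n$,

$$\theta r_n\,\mu_n(B(p_n,\theta r_n))\le\int_{B(\bar y_n,10\beta t_n)}\operatorname{dist}(u,A_n)\,d\mu_n\le V_n(\bar y_n,t_n)\le2V_n(y_n,r_n).$$

This contradicts (5), and (P3) follows.

*Step 3: the posterior stays near $\mathcal F_k$.* Choose $\delta\in(0,\eta]$ such that every member of $\mathcal G_k$ at $W_2$-distance at most $\delta$ from $\mathcal F_k$ has rank $k$ and tilt at most $1$. Choose $\Lambda\ge2$ such that every Gaussian of rank $k$ with $h=0$ and $\tau\le1/\Lambda$ is within $\delta/2$ of $\mathcal F_k$. We claim that for large $n$, all $r\le s_n$ and all $\lambda\in[\Lambda,\Lambda^2]$,

$$W_2(\nu_{\bar y_n,r},\mathcal F_k)\le\delta\quad\Longrightarrow\quad W_2(\nu_{\bar y_n,r/\lambda},\mathcal F_k)\le\delta.\tag{6}$$

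Otherwise, take counterexamples $(r_n,\lambda_n)$ along a subsequence with $\lambda_n\to\lambda$ and $\nu_{\bar y_n,r_n}\to g$ weakly. By (P1), $g$ has rank $k$ and tilt at most $1$. Then $\nu_{\bar y_n,r_n/\lambda_n}\to T_{0,\lambda}g$ in $W_2$. This limit has tilt at most $1/\Lambda$, and it has offset $0$ by (P3). It is therefore within $\delta/2$ of $\mathcal F_k$, a contradiction.

By (P2) and (P3), $T_{0,\lambda}g_0$ is within $\delta/2$ of $\mathcal F_k$ for some fixed large $\lambda$. So for large $n$ the hypothesis of (6) holds at $r=\sigma_n/\lambda$. Every number at least $\Lambda$ is a product of numbers in $[\Lambda,\Lambda^2]$. Iterating (6) gives $\limsup_{\sigma\to0}W_2(\nu_{\bar y_n,\sigma},\mathcal F_k)\le\eta$, contrary to the choice of $A_n$. ∎

## D Proof of Theorem 2

The sets $\mathcal F_0,\dots,\mathcal F_d$ are compact and disjoint. Proposition 1 along a sequence $\eta\to0$, together with Lemma 3, gives:

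$$\text{almost every }x\text{ with }\omega(x,\sigma)\to0\text{ is flat.}\tag{7}$$

Fix $x\in\operatorname{supp}\mu$ outside the exceptional set.

**Part (a).** Flatness implies $\Delta\to0$ by Lemma 3. The other implications follow from $\omega\le\Delta_{\min}\le\Delta$ and (7).

**Part (b).** By Theorem 1, it remains to show that (1) for the identity map implies that $x$ is $d$-flat. So suppose that $Y_\sigma=Q_\sigma^{-1/2}(U-a_\sigma)\to_d\mathcal N(0,I)$. Since $\mathbb E|Y_\sigma|^2=d$, the convergence holds in $W_2$. Since $\|Q_\sigma\|^{1/2}\le\|\nu_{x,\sigma}\|$, we get $\omega\to0$. Hence $x$ is $k$-flat for some $k$.

By Lemma 1.1, $Q_{\sigma/2}=4Q_\sigma^{1/2}\Gamma_\sigma Q_\sigma^{1/2}$, where $\Gamma_\sigma$ is the covariance of $Y_\sigma$ under the weight $\psi_{0,2}(a_\sigma+Q_\sigma^{1/2}Y_\sigma)$. The function $\psi_{0,2}(u)=e^{-3|u|^2/2+z\cdot u}$ is bounded and continuous, and $|Y_\sigma|^2$ is uniformly integrable. So along any sequence with $(a_\sigma,Q_\sigma)\to(Pz,P)$, we have $\Gamma_\sigma\to(I+3P)^{-1}$. It follows that

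$$\det Q_{\sigma/2}/\det Q_\sigma\to4^{d-k}.$$

As $\det Q_\sigma$ is positive and bounded, $k=d$.

**Part (c).** If $x$ is not flat, there are $\sigma_n\to0$ with $\omega(x,\sigma_n)$ bounded away from $0$. Put $\rho_n=\sigma_n(1+\|\nu_{x,\sigma_n}\|)$, which tends to $0$ by Lemma 1.4. The conditional laws of $(x_0-x)/\rho_n$ form a bounded sequence at $\mathrm{SW}$-distance $\omega(x,\sigma_n)$ from $\mathcal G$. A subsequence therefore converges to a non-Gaussian law $\pi$.

Let $D$ be the set of $c\in\mathbb R^d$ for which $c_\#\pi$ is Gaussian, possibly degenerate. If $D$ does not span $\mathbb R^d$, let $q_x$ be a nonzero linear form vanishing on $D$. Otherwise $\pi$ has exponential moments of all orders. Since it is not Gaussian, for some $j\ge3$ the $j$-th cumulant of $c_\#\pi$ is a nonzero homogeneous polynomial $q_x(c)$. This polynomial also vanishes on $D$.

Let $c=\nabla C(x)$ satisfy $q_x(c)\ne0$. Along our subsequence, $(C(x_0)-C(x))/\rho_n\to_d c_\#\pi$, which is non-Gaussian and in particular nondegenerate. The convergence of types theorem states that two nondegenerate limits of affine normalizations of the same sequence are affine images of each other. So no normalization converges to $\mathcal N(0,1)$. ∎

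## E Proof of the Error Floor

We first make Proposition 1 linear in the error. We then show that $\operatorname{tr}(2Q-Q^2)$ differs from an integer only at second order, and that its average over noise levels gives the local dimension.

### E.1 A Linear Estimate

For a finite signed measure $\nu$ with Fourier transform $\hat\nu$, put

$$\|\nu\|_*=\int|\hat\nu(\xi)|\,(1+|\xi|)^{-d-3}d\xi.$$

For a Schwartz function $f$, let $|f|_*$ be the sum of the $L^1$ norms of its derivatives of order at most $d+3$. The following hold for probability measures.

- **(F1)** $\|\nu-\nu'\|_*\le K\,\mathrm{SW}(\nu,\nu')$. Indeed, $|\hat\nu(rc)-\hat\nu'(rc)|\le rW_1(c_\#\nu,c_\#\nu')$ for unit vectors $c$.
- **(F2)** $\|\mathcal N(a,Q)-\mathcal N(a',Q')\|_*\le K(|a-a'|+\|Q-Q'\|)$, by the formula for Gaussian characteristic functions.
- **(F3)** $|\int f\,d(\nu-\nu')|\le K|f|_*\|\nu-\nu'\|_*$, by Fourier inversion.
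- **(F4)** Suppose $|w|\le1$, $\nu(B(0,1))\ge c_0$, and $\|\nu-\nu'\|_*$ is sufficiently small. Then $T_{w,2}\nu$ and $T_{w,2}\nu'$ differ by at most $K\|\nu-\nu'\|_*$ in mean, in covariance, and in $\|\cdot\|_*$.

To prove (F4), apply (F3) to $\psi_{w,2}$ times polynomials. This controls the moments and the normalizing constants, which are bounded below. For the norm, translation and dilation by $2$ are bounded for $\|\cdot\|_*$. So is multiplication by $\psi_{w,2}$, because it convolves $\hat\nu$ with a Schwartz function and $1+|\xi|\le(1+|\xi+\xi'|)(1+|\xi'|)$.

**Lemma 5.** *There are constants $\varepsilon_0,K_1>0$, depending only on $d$ and $z$, with the following property. Almost every $x$ with $\limsup\Delta_{\min}<\varepsilon_0$ has an integer $k$ such that, whenever $\limsup\Delta_{\min}<\varepsilon\le\varepsilon_0$, for all small $\sigma$ there is a projection $P$ of rank $k$ with*

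$$\|\nu_{x,\sigma}-\mathcal N(Pz,P)\|_*+|a_\sigma-Pz|+\|Q_\sigma-P\|\le K_1\varepsilon.\tag{8}$$

*Proof.* Apply Proposition 1 with a small fixed $\eta$, and take $\varepsilon_0$ sufficiently small. For small $\sigma$, we then have $\nu_{x,\sigma}(B(0,1))\ge c_0$ and $|a_\sigma|+\|Q_\sigma\|\le K$. Moreover, the $k$ largest eigenvalues of $Q_\sigma$ exceed $1/3$, and the others are below $1/3$.

By (F1), $\nu_{x,2\sigma}$ is within $K\varepsilon$ of a Gaussian in $\|\cdot\|_*$. Applying $T_{0,2}$, (F4) and (F2), we get

$$\|\nu_{x,\sigma}-\mathcal N(a_\sigma,Q_\sigma)\|_*\le K\varepsilon.\tag{9}$$

A second application of $T_{0,2}$ and (F4) gives

$$Q_{\sigma/2}=4Q_\sigma(I+3Q_\sigma)^{-1}+O(\varepsilon),\qquad a_{\sigma/2}=2(I+3Q_\sigma)^{-1}(a_\sigma+Q_\sigma z)+O(\varepsilon).$$

The increasing function $F(q)=4q/(1+3q)$ satisfies $F(q)\ge2q$ on $[0,1/3]$, and $|F(q)-1|\le|q-1|/2$ on $[1/3,\infty)$. By Weyl's inequality, the eigenvalues $q_1\ge\dots\ge q_d$ of $Q_\sigma$ obey

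$$|q_i(\sigma/2)-1|\le\tfrac12|q_i(\sigma)-1|+K\varepsilon\quad(i\le k),\qquad q_i(\sigma)\le\tfrac12q_i(\sigma/2)+K\varepsilon\quad(i>k).$$

All these quantities are bounded. Taking upper limits gives $\|Q_\sigma-P_\sigma\|\le K\varepsilon$ for small $\sigma$, where $P_\sigma$ projects onto the top $k$ eigenvectors. The recursion for $Q_\sigma$ then gives $\|P_{\sigma/2}-P_\sigma\|\le K\varepsilon$.

Hence $v_\sigma=a_\sigma-P_\sigma z$ satisfies

$$v_{\sigma/2}=\tfrac12P_\sigma v_\sigma+2P_\sigma^\perp v_\sigma+O(\varepsilon).$$

Taking upper limits of $|P_\sigma v_\sigma|$ and $|P_\sigma^\perp v_\sigma|$ in the same way gives $\limsup|v_\sigma|\le K\varepsilon$. Now (8) follows from (9) and (F2). ∎

### E.2 A Quadratic Estimate

Let $Q(\zeta,\sigma)$ be the value of $\hat\Sigma/\sigma^2$ at $x_t=x+\sigma\zeta$, where $\zeta\in\mathbb R^d$ is now arbitrary. Put $J(Q)=\operatorname{tr}(2Q-Q^2)$. For every orthogonal projection $P$ of rank $k$,

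$$J(Q)-k=2\operatorname{tr}(P^\perp Q)-\|Q-P\|_F^2.\tag{10}$$

Decrease $\varepsilon_0$ so that (8) by itself implies $\nu_{x,\sigma}(B(0,1))\ge c_0$. This is possible by (F3) applied to a bump function.

**Lemma 6.** *Fix $k$ and $0<\varepsilon\le\varepsilon_0$. For almost every $x$ at which (8) holds for all small $\sigma$,*

$$\limsup_{\sigma\to0}\ \sup_{\zeta}\frac{|J(Q(\zeta,\sigma))-k|}{(2+|\zeta|)^{2d+10}}\le K\varepsilon^2.$$

*Proof. Step 1: a crude bound.* Lemma 3 gives (3) at $x$. If $|u|\ge4(1+|\zeta|)$ and $|u'|\le1$, then $e^{-|u-\zeta|^2/2}\le e^{-|u|^2/4}e^{-|u'-\zeta|^2/2}$. Together with (3), this gives

$$\operatorname{tr}Q(\zeta,\sigma)\le K_x(2+|\zeta|)^2\qquad(\sigma\le1).\tag{11}$$

So the ratio in the lemma tends to $0$ along sequences with $|\zeta|\to\infty$. Along the remaining sequences, we may assume that $\zeta$ converges and that the blow-ups converge vaguely to a nonzero measure $\kappa$. It therefore suffices to prove, for every such $\kappa$ and every $\zeta$, that

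$$|J(Q)-k|\le K\varepsilon^2R^{2d+10},\qquad R=2+|\zeta|,\tag{12}$$

where $Q$ is the covariance of the probability measure $\pi\propto e^{-|u-\zeta|^2/2}\kappa$.

*Step 2: $\kappa$ satisfies (8) everywhere.* This transfer follows an idea of Preiss (1987). We may assume that $x$ belongs to, and is a density point of, the set $A$ of points at which (8) holds for all $\sigma\le1/j$, for some integer $j$.

Let $\sigma_n$ be the scales defining $\kappa$, and let $y\in\operatorname{supp}\kappa$. By density and (3), the blow-ups of the part of $\mu$ outside $A$ tend vaguely to $0$. So there are $y_n\in A$ with $(y_n-x)/\sigma_n\to y$. By (3), $\nu_{y_n,r\sigma_n}$ converges in $W_2$ to the posterior of $\kappa$ at $(y,r)$.

Thus $\kappa$ satisfies (8) at every point of its support, and at $0$, at every scale $r>0$. In particular, $\kappa$ is doubling at $0$ at all radii, with a constant depending only on $d$ and $z$. The proof of (11) then gives $\operatorname{tr}Q\le KR^2$.

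*Step 3: the support of $\kappa$ is close to a plane.* Let $P_r$ be a projection in (8) for $\kappa$ at $(0,r)$. Take $u\in\operatorname{supp}\kappa$ with $|u|\le r$, and put $w=u/r$. By (F4), the posterior at $(u,r/2)$ has covariance $P_r+O(\varepsilon)$ and mean $P_rz-2P_r^\perp w+O(\varepsilon)$. Comparing with (8) at $(u,r/2)$ gives $|P_r^\perp u|\le K\varepsilon r$. The same comparison at $u=0$ gives $\|P_{r/2}-P_r\|\le K\varepsilon$.

For any $u\in\operatorname{supp}\kappa$, let $i\ge0$ be the least integer with $|u|\le2^iR$. Then, with $P=P_R$,

$$|P^\perp u|\le K\varepsilon(1+i)2^iR\le K\varepsilon R(1+|u|/R)^2.$$

In terms of $v=u-P\zeta$, this gives, on $\operatorname{supp}\kappa$,

$$|P^\perp u|\le K\varepsilon R(1+|v|^2),\qquad|\zeta\cdot P^\perp u|\le K\varepsilon(R^2+|v|^2).\tag{13}$$

*Step 4: the moments of $\pi$.* We have $\pi\propto e^{-|v|^2/2}e^{\zeta\cdot P^\perp u}\kappa$. Let $V$ be the range of $P$. Multiply $\kappa$ by a constant so that

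$$\int\phi(u/R)\,d\kappa=\int_V\phi(u/R)\,d\mathcal H^k\le KR^d.$$

Let $f(v)$ be either $e^{-|v|^2/5}$, or $e^{-|v|^2/2}$ times a monomial of degree at most $2$. The function $u'\mapsto f(Ru'-P\zeta)/\phi(u')$ has $|\cdot|_*$-norm at most $KR^3$. Indeed, with $v=Ru'-P\zeta$ we have $|u'|\le1+|v|/2$, so $1/\phi(u')\le Ke^{|v|^2/8+K|v|}$. Each derivative costs a factor $R$ times a polynomial in $|v|$, and the change of variables contributes $R^{-d}$.

By (F3), (8) at $(0,R)$, and $P\zeta\in V$,

$$\Big|\int f(v)\,d\kappa(u)-\int_Vf\,d\mathcal H^k\Big|\le K\varepsilon R^{d+3}.\tag{14}$$

Suppose first that $\varepsilon R^{d+3}\le c_0$, with $c_0$ sufficiently small. By (13), $|e^{\zeta\cdot P^\perp u}-1|\le K\varepsilon R^2e^{|v|^2/10}$ on $\operatorname{supp}\kappa$. By (14), $\int e^{-|v|^2/5}d\kappa\le K$. Hence the first and second moments of $v$ under $\pi$ differ from those of $\mathcal N(0,P)$ by at most $K\varepsilon R^{d+3}$. Using (13) once more,

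$$\|Q-P\|_F\le K\varepsilon R^{d+3},\qquad0\le\operatorname{tr}(P^\perp Q)\le\int|P^\perp u|^2d\pi\le K\varepsilon^2R^2.$$

Now (10) gives (12). If instead $\varepsilon R^{d+3}>c_0$, then Step 2 gives $|J(Q)-k|\le KR^4\le K\varepsilon^2R^{2d+10}$. ∎

### E.3 A Formula for the Local Dimension

We use stochastic localization (Eldan, 2013). Let $X\sim\mu$, let $B_s$ be an independent Brownian motion, and put $Y_s=sX+B_s$ for $s\ge1$. Then $Y_s/s=X+s^{-1/2}\zeta_s$, where $\zeta_s=B_s/\sqrt s$.

Given the observations up to time $s$, the law of $X$ is the posterior at $x_t=Y_s/s$ with noise level $s^{-1/2}$. Let $m_s$ be its mean, and let $\tilde Q_s$ be $s$ times its covariance.

**Lemma 7.** *For every $\mu$, almost surely as $n\to\infty$,*

$$\frac{\log\mu(B(X,2^{-n}))}{\log2^{-n}}=\frac1{\log4^n}\int_1^{4^n}J(\tilde Q_s)\,\frac{ds}{s}+o(1).$$

*Proof.* The innovation process, defined by $d\tilde B_s=dY_s-m_s\,ds$, is a Brownian motion in the filtration of the observations. No moment assumption is needed, because the law of $X$ given $Y_1$ has all moments. Put

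$$Z_s=\int e^{-s|u-Y_s/s|^2/2}d\mu(u),\qquad v_s=\sqrt s\,(m_s-Y_s/s).$$

Itô's formula gives $dm_s=s^{-1}\tilde Q_s\,d\tilde B_s$ and

$$d\log Z_s=\frac{v_s\cdot d\tilde B_s}{\sqrt s}+\frac{|v_s|^2-d}{2}\,\frac{ds}{s},\qquad dv_s=\frac{(\tilde Q_s-I)\,d\tilde B_s}{\sqrt s}-\frac{v_s}{2}\,\frac{ds}{s}.$$

Since $\|Q-I\|_F^2-d=-J(Q)$, these combine to

$$d\big(2\log Z_s+|v_s|^2\big)=\frac{2\tilde Q_sv_s\cdot d\tilde B_s}{\sqrt s}-J(\tilde Q_s)\,\frac{ds}{s}.\tag{15}$$

Here $-v_s$ and $\tilde Q_s$ are the conditional mean and covariance of the standard Gaussian vector $\zeta_s$. By Jensen's inequality, each of their moments is bounded uniformly in $s$. The martingale term in (15) thus has increments of bounded variance over the intervals $[4^n,4^{n+1}]$, so it is $o(n)$ almost surely at $s=4^n$. By Borel–Cantelli, $|v_s|^2$ and $|\zeta_s|^2$ are also $o(n)$ at $s=4^n$.

At $s=4^n$ we have $Z_s\ge e^{-(1+|\zeta_s|)^2/2}\mu(B(X,2^{-n}))$. In the other direction, integrating out $\zeta_s$ and applying Lemma 2.1 on annuli gives

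$$\mathbb E\,\frac{Z_s}{\mu(B(X,2^{-n}))}=2^{-d/2}\iint\frac{e^{-s|u-x|^2/4}}{\mu(B(x,2^{-n}))}\,d\mu(x)\,d\mu(u)\le K.$$

So this ratio is almost surely at most $n^2$ for large $n$. Hence $\log Z_{4^n}=\log\mu(B(X,2^{-n}))+o(n)$, and integrating (15) proves the lemma. ∎

**Proof of (2).** Where $\limsup\Delta_{\min}\ge\varepsilon_0$, the bound holds with $k=0$ and $K=d/\varepsilon_0^2$.

Elsewhere, let $k$ be the integer from Lemma 5, and let $\varepsilon$ be a rational number with $\limsup\Delta_{\min}<\varepsilon\le\varepsilon_0$. By Lemmas 5 and 6 at $x=X$, for all large $s$,

$$|J(\tilde Q_s)-k|\le K\varepsilon^2(2+|\zeta_s|)^{2d+10}.$$

In the time variable $\log s$, the process $\zeta_s$ is a stationary ergodic Ornstein–Uhlenbeck process. The time average of the last factor therefore converges almost surely to a constant depending only on $d$.

Local dimensions can be computed along dyadic radii, so Lemma 7 shows that both lie within $K\varepsilon^2$ of $k$. Letting $\varepsilon$ decrease to $\limsup\Delta_{\min}$ through the rationals gives (2). ∎

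## F Sharpness of the Error Floor

It suffices to take $d=1$, since a measure on $\mathbb R$ can be placed on a coordinate axis of $\mathbb R^d$. We use Riesz products. Their dimensions were studied by Peyrière (1975), and we give the short computation needed here.

For small $\alpha>0$, put

$$\Pi_n(u)=\prod_{j=1}^n(1+\alpha\cos4^ju).$$

Let $\tilde\mu$ be the periodic vague limit of $\Pi_n(u)\,du$, and let $\mu$ be its normalized restriction to $[0,2\pi]$.

**The error is $O(\alpha)$.** Expand the tail product over $j>n$ in a Fourier series. The terms with largest index $j$ have frequencies of size at least $\frac23 4^j$, and their coefficients have total size $\alpha(1+\alpha)^{j-n-1}$. Integrating term by term, we get

$$\tilde\mu=\Pi_n\,(du+dG_n),\qquad\|G_n\|_\infty\le K\alpha4^{-n}.$$

Also $|(\log\Pi_n)'|\le K\alpha4^n$.

Let $4^{-n-1}<\sigma\le4^{-n}$, and let $f$ be locally Lipschitz with $|f|+|f'|\le2(1+u^2)$. Put $F(u)=f(u)\phi(u)\Pi_n(x+\sigma u)/\Pi_n(x)$. Integration by parts gives

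$$\frac{\int f\phi\,d\tilde\mu_{x,\sigma}}{\sigma\Pi_n(x)}=\int F\,du-\frac1\sigma\int F'(u)\,G_n(x+\sigma u)\,du=\int f\phi\,du+O(\alpha).$$

For $x\in(0,2\pi)$, restricting $\tilde\mu$ to $[0,2\pi]$ changes the left side by $o(1)$, uniformly in $f$. This is because the omitted part is exponentially small in $\sigma^{-2}$, while $\Pi_n\ge(1-\alpha)^n$.

Take $f=1,u,u^2$, and all $1$-Lipschitz $f$ with $f(0)=0$. For small $\sigma$ we obtain

$$W_1(\nu_{x,\sigma},\mathcal N(z,1))+|a_\sigma-z|+|Q_\sigma-1|\le K\alpha.$$

Hence $\limsup\Delta\le K\alpha$. Also $\nu_{x,\sigma}(B(0,1))\ge c_0$, so $\mu(B(x,\sigma))$ is comparable to $\sigma\Pi_n(x)$.

**The dimension gap has order $\alpha^2$.** The Fourier coefficient of $\mu$ at $\sum_je_j4^j$, with $e_j\in\{0,\pm1\}$, is $(\alpha/2)^{\sum_j|e_j|}$. All other coefficients vanish. It follows that each of the bounded sequences $(\cos4^jx-\alpha/2)_j$ and $(\cos(2\cdot4^jx))_j$ is orthogonal in $L^2(\mu)$. By the strong law for bounded orthogonal sequences, their averages tend to $0$ almost everywhere.

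Expanding the logarithm, we find that almost everywhere

$$\frac1n\log\Pi_n(x)=\frac{\alpha^2}{2}-\frac{\alpha^2}{4}+O(\alpha^3)+o(1).$$

Both local dimensions therefore equal $1-\alpha^2/(4\log4)+O(\alpha^3)$. This completes the proof of Theorem 3. ∎

## G Limitations

**Scope.** The results concern the exact posterior at low noise. They do not bound the error in the final output of a guided sampler, which also depends on high noise levels and on the learned score.

**Mode of convergence.** Limits are taken for fixed $x$ and $z$, and the null sets may depend on $z$. Theorem 3 produces arbitrarily small noise levels with a large error, but it does not say how frequent they are.

**Constants.** The constant in (2) comes partly from a compactness argument. We have no explicit bound on its dependence on $d$ and $z$.
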